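# A short proof of the risk bounds for FALKON with weights

Claude

*Autonomous unpublished manuscript*

## Abstract

FALKON approximates kernel ridge regression by combining Nyström sub-sampling with a pre-conditioned conjugate gradient method. In his Master's thesis, Marteau-Ferey extended it to weighted quadratic losses and showed that it keeps the optimal learning rates. We give a short proof of his main theorem and of its fast-rate version, for the same algorithm, sampling schemes and sub-sample sizes. The proof rests on two ideas: 1) in the norm of the empirical problem, the Nyström error is bounded by testing one explicit vector, and 2) all three covariance approximations come from a single sampling lemma, which we prove from a scalar differential inequality. No matrix concentration theorem, interpolation inequality or earlier Nyström bound is invoked.

## Chapter 1. Introduction

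Kernel ridge regression is statistically optimal under standard assumptions [3], but it is too expensive when the number $n$ of observations is large. Nyström sub-sampling restricts the search to the span of $M\ll n$ data points without degrading the rates [13]. FALKON [14] then solves the restricted problem in $O(\log n)$ iterations. Marteau-Ferey [9] extended the method to weighted quadratic losses. His main theorem gives an excess risk of order $n^{-1/2}$ in time $O(n\sqrt n)$, up to logarithms, and a second theorem gives faster rates for more regular problems.

The proof in [9] goes through twenty-four lemmas and builds on [13], from which it takes a projection inequality, an estimate of the empirical effective dimension and the bound on the bias. That bound uses the Cordes interpolation inequality. The probabilistic part uses a dimension-free operator Bernstein inequality, which rests on Lieb's concavity theorem. Later work has widened the theory to spectral algorithms [8, 17] and to self-concordant losses [10].

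Our aim is to prove the two theorems of [9] directly. The argument has four short lemmas, and it replaces the earlier ingredients as follows.

| Step | In [9], with [13] | Here |
|---|---|---|
| Nyström bias | Projected resolvents, projection and Cordes inequalities | One test vector and Cauchy–Schwarz |
| Initial error of the solver | A separate concentration argument | The triangle inequality |
| Covariance approximations | Operator Bernstein inequality | One lemma, proved in full |
| Empirical effective dimension | Proposition 1 of [13] | One scalar average |

We quote only the convergence rate of the conjugate gradient method and the classical tail bounds for averages of scalars and of vectors. The proof in [9] needs such results as well.

Several ideas come from earlier work.

- The use of a spectral approximation to control the solver is that of [14, 9].
- The description of the Nyström estimator as a projection in the energy norm is Céa's lemma. It is stated for Nyström methods in [4, Proposition 3.9].
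- Our test vector is a vector form of the regularized projections in [2] and [13, Proposition 3]. The resulting bias term is the one used in [10].
- The sampling lemma is a form of Tropp's matrix Chernoff bound [16], and we do not claim the inequality as new. The function $e^x-1-x$ is used to remove the dimension in [6, 11].
- The closest proofs of such a bound that we know are in [12, 7]. They avoid Lieb's theorem by an induction based on the Golden–Thompson inequality. We use an induction of the same kind, but for rank-one terms we replace Golden–Thompson by a differential inequality in the style of [1].

Chapter 2 sets up the problem, Chapter 3 recalls the algorithm and Chapter 4 states the results. Appendix A lists the quoted facts. The proofs are in Appendices B (analytic part), C (probabilistic part) and D (final bounds).

## Chapter 2. Background

This chapter fixes the learning problem and the quantities in which the bounds are expressed.

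### 2.1 Supervised learning with a quadratic loss

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be independent copies of $Z=(X,Y)$, and let $\phi$ be a feature map into a separable Hilbert space $\mathcal H$. The loss is
$$l(z,y')=\tfrac12w(z)y'^2-b(z)y'.$$
Setting $b=wr$, it equals $\frac12w(z)(y'-r(z))^2$ up to a term free of $y'$. We write $\phi,w,b,r$ for the values at $Z$ and $\phi_i,w_i,b_i$ for the values at $z_i$.

**Hypotheses.** Throughout, $b$ is integrable and the following hold, with the labels of [9].

- **(S-1)** $\|\phi\|\le\kappa$ almost surely.
- **(S-2)** The weight $w$ is positive and $\|w\|_\infty<\infty$. We write $\|w\|_1=\mathbb E[w]$.
- **(S-4)** The risk $\mathcal E(\theta)=\mathbb E[l(Z,\langle\theta,\phi\rangle)]$ has a minimizer $\theta_*\in\mathcal H$.

For a positive operator $\Sigma$, put $\Sigma_\lambda=\Sigma+\lambda I$ and $\|\theta\|_\Sigma^2=\langle\theta,\Sigma\theta\rangle$. Let $C=\mathbb E[w\,\phi\otimes\phi]$. Optimality of $\theta_*$ gives
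$$C\theta_*=\mathbb E[b\phi],\qquad \mathcal R(\theta):=\mathcal E(\theta)-\mathcal E(\theta_*)=\tfrac12\|\theta-\theta_*\|_C^2.\tag{2.1}$$
We assume $C\ne0$, since otherwise the excess risk $\mathcal R$ vanishes identically.

### 2.2 Regularized ERM and effective dimensions

For $\lambda>0$, set
$$\hat C=\frac1n\sum_{i=1}^nw_i\,\phi_i\otimes\phi_i,\qquad A=\hat C+\lambda I,\qquad \hat g=\frac1n\sum_{i=1}^nb_i\phi_i,\qquad \xi=\hat g-\hat C\theta_*.$$
The minimizer $\hat\theta=A^{-1}\hat g$ of the regularized empirical risk satisfies
$$\hat\theta-\theta_*=A^{-1}(\xi-\lambda\theta_*).\tag{2.2}$$
The effective dimensions, whose dependence on $\lambda$ we usually omit, are
$$\mathcal N=\operatorname{Tr}(CC_\lambda^{-1}),\qquad \mathcal N_\infty=\operatorname{ess\,sup}\|\phi\|^2_{C_\lambda^{-1}},\qquad \mathcal N_w=\operatorname{ess\,sup}\,w\|\phi\|^2_{C_\lambda^{-1}}.$$
The definitions give
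$$\frac{\|C\|}{\|C\|+\lambda}\le\mathcal N\le\frac{\operatorname{Tr}C}{\lambda}\le\frac{\|w\|_1\kappa^2}{\lambda},\qquad \mathcal N_\infty\le\frac{\kappa^2}\lambda,\qquad \mathcal N\le\mathcal N_w\le\frac{\|w\|_\infty\kappa^2}{\lambda}.\tag{2.3}$$

## Chapter 3. FALKON with weights

We recall the algorithm of [9, Section 3.2]. It draws two sub-samples: $M$ points which define the search space, and $Q$ points which define the pre-conditioner.

### 3.1 Sub-sampling

**Definition 1 (sampling schemes).** A sub-sample $i_1,\dots,i_m\in\{1,\dots,n\}$ is drawn in one of three ways.

- **Uniform:** without replacement and independently of the data, so that $m\le n$. We set $p_i=1/n$.
- **Weights:** i.i.d. with probabilities $p_i=w_i/(n\bar w)$, where $\bar w=\frac1n\sum_jw_j$.
- **Leverage scores:** i.i.d. with probabilities $p_i=\hat l_i/\sum_j\hat l_j$, where $q\geq1$ and
$$q^{-1}l_i\le\hat l_i\le q\,l_i,\qquad l_i=\frac{w_i}n\|\phi_i\|^2_{A^{-1}}.$$

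The covariance of the sub-sample is
$$G=\frac1m\sum_{j=1}^m\frac{w_{i_j}}{np_{i_j}}\,\phi_{i_j}\otimes\phi_{i_j}.$$
We denote by $G_M$ and $G_Q$ the covariances of the two sub-samples.

The $l_i$ are the diagonal entries of $K(K+\lambda I)^{-1}$, where $K_{ij}=\frac1n\sqrt{w_iw_j}\langle\phi_i,\phi_j\rangle$. As in the proofs of [9], the accuracy of the $\hat l_i$ at the chosen $\lambda$ is taken as given. If they come from a routine which can fail, its failure probability must be added to ours.

### 3.2 The algorithm

For the sub-sample of size $M$, let $S_M^*\alpha=M^{-1/2}\sum_j\alpha_j\phi_{i_j}$, and let $\mathcal H_M$ be the range of $S_M^*$.

**Definition 2 (pre-conditioner).** Choose $U$ with orthonormal columns and invertible triangular matrices $T_1,T_2$ such that
$$S_MS_M^*=UT_1^TT_1U^T,\qquad T_2^TT_2=T_1^{-T}U^TS_MG_QS_M^*UT_1^{-1}+\lambda I.$$
The pre-conditioner is $B=UT_1^{-1}T_2^{-1}$. We put $V=S_M^*B$.

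**Definition 3 (FALKON estimator).** Let $\beta_t$ be the $t$-th conjugate gradient iterate, started at $0$, for the system $V^*AV\beta=V^*\hat g$. The estimator is $\theta_t=V\beta_t$.

## Chapter 4. Theoretical results

Section 4.1 gives a deterministic bound for the algorithm. Section 4.2 states the two statistical theorems.

### 4.1 The optimization setting

For positive operators, we write
$$\hat\Sigma\approx_\lambda\Sigma\qquad\text{when}\qquad\tfrac25\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq\tfrac95\Sigma_\lambda.$$
This one tolerance serves for all three covariance approximations. The following is proved in Appendix B.

**Proposition 1 (deterministic bound).** *If $A\preceq\frac92(G_M+\lambda I)$ and $G_Q\approx_\lambda\hat C$, then for all $t\ge0$,*
$$\|\theta_t-\theta_*\|_A\le3\|\xi\|_{A^{-1}}+\tfrac{15}2\lambda\|\theta_*\|_{A^{-1}}+2e^{-t}\|\theta_*\|_A.$$

The three terms are the noise, the bias and the error of the solver. Sub-sampling only changes the constant in front of the usual ridge bias.

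### 4.2 The statistical setting

In what follows, $\delta\in(0,1]$ and $\omega=\|w\|_1+0.08\|w\|_\infty$. Both theorems are proved in Appendix D.

#### 4.2.1 Bound for the risk

**Theorem 1.** *Suppose that $b$ or $r$ is bounded. Let $n\ge n_0:=\max(256,\,81/\|C\|^2)$ and $\lambda=n^{-1/2}$. Draw the $M$ points uniformly and the $Q$ points according to the weights, with*
$$M\ge5(\|w\|_\infty\kappa^2+1)\sqrt n\,\log\frac{44\kappa^2\|w\|_1n}{\delta},\qquad Q\ge17(\omega\kappa^2+1)\sqrt n\,\log\frac{264\kappa^2\|w\|_1n}{\delta}.$$
*Then, with probability at least $1-\delta$, for all $t\ge\frac14\log n$,*
$$\mathcal R(\theta_t)\le\frac{c_0\log^2(6/\delta)}{\sqrt n}.$$
*The constant $c_0$ is independent of $n,M,Q,t,\delta$.*

This contains [9, Theorem 1], which asks for $t\ge\frac12\log n+t_0$.

#### 4.2.2 Fast rates and leverage scores

Faster rates require two further hypotheses.

- **Source condition:** $\theta_*=C^sh$ for some $h\in\mathcal H$ and $s\in[0,\frac12]$.
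- **Size condition:** $\mathcal N(\lambda)=O(\lambda^{-\gamma})$ for some $\gamma\in(0,1]$.

**Theorem 2 (fast rates).** *Suppose that $r$ is bounded and that these two conditions hold. Set*
$$\lambda=n^{-\frac1{1+2s+\gamma}},\qquad d=\log\frac{132\operatorname{Tr}C}{\lambda\delta},\qquad\tilde d=\log\frac{264\operatorname{Tr}C}{\lambda\delta}.$$
*Draw the $M$ points in one of the following ways:*

- *uniformly, with $M\ge(d-\log\frac{22}4)(4.5\,\mathcal N_w+2)$;*
- *by weights, with $M\ge\frac{8d}3+21.2\,d\,\omega\mathcal N_\infty$;*
- *by leverage scores, with $M\ge\frac{8d}3+21.2\,d\,q^2\mathcal N$.*

*Draw the $Q$ points in one of the following ways:*

- *by weights, with $Q\ge\tilde d\,(16.4\,\omega\mathcal N_\infty+3.4)$;*
- *by leverage scores, with $Q\ge\tilde d\,(44\,q^2\mathcal N+3.4)$.*

*If $n\ge n_0$, then with probability at least $1-\delta$, for all $t\ge\frac12\log n$,*
$$\mathcal R(\theta_t)\le c_0\log^2(6/\delta)\;n^{-\frac{1+2s}{1+2s+\gamma}}.$$
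*The constants $n_0,c_0$ are independent of $n,M,Q,t$, and $c_0$ is independent of $\delta$.*

This is [9, Theorem 2] with $t_0=0$. Here $n_0$ grows polynomially in $\log(6/\delta)$, as it does in the derivation given in [9, Appendix D].

## Conclusion

The guarantees of FALKON with weights reduce to three spectral comparisons and one bound on the noise. Once the comparisons hold, the Nyström step is an orthogonal projection in the same norm in which the solver converges, so one triangle inequality handles both. The source condition enters only at the end, through a scalar inequality on the spectrum of $C$. This is why no interpolation between non-commuting operators is needed.

## Appendix A. Notations and classical facts

We denote by $\Pi$ the projector onto $\mathcal H_M$ which is orthogonal for the inner product $\langle\cdot,A\,\cdot\rangle$. For a real number $x$ and a self-adjoint trace-class operator $D$, we set
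$$\psi(x)=e^x-1-x\ge0,\qquad\Phi(D)=\operatorname{Tr}(e^D-I).$$

**Fact 1 (conjugate gradient, [15, Section 6.11]).** Let $H$ be a positive definite matrix with condition number at most $\rho$. The iterates started at $0$ for a system with matrix $H$ and solution $\beta_\infty$ satisfy
$$\|\beta_t-\beta_\infty\|_H\le2\Big(\frac{\sqrt\rho-1}{\sqrt\rho+1}\Big)^t\|\beta_\infty\|_H.$$

**Fact 2 (Hoeffding and Chernoff bounds, [5]).** Let $\hat\mu$ be the average of $n$ i.i.d. variables in $[0,L]$ with mean $\mu$. Then, for $x>0$,
$$\mathbb P(\hat\mu>\mu+xL)\le e^{-2nx^2},\qquad\mathbb P(\hat\mu>\tfrac95\mu)\le e^{-n\mu/(4L)}.$$

**Fact 3 (Pinelis–Sakhanenko inequality, see [3, Proposition 2]).** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors in $\mathcal H$, with $\|\zeta_i\|\le L$ and $\mathbb E\|\zeta_i\|^2\le\sigma^2$. For $\tau\in(0,1)$, with probability at least $1-\tau$,
$$\Big\|\frac1n\sum_i\zeta_i\Big\|\le2\Big(\frac Ln+\frac\sigma{\sqrt n}\Big)\log\frac2\tau.$$

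## Appendix B. Analytic results

This appendix proves Proposition 1. The data and the sub-samples are fixed.

### B.1 The solver

**Lemma 1.** *If $G_Q\approx_\lambda\hat C$, then $\|\theta_t-\Pi\hat\theta\|_A\le2e^{-t}\|\hat\theta\|_A$.*

*Proof.* Let $J=S_M^*UT_1^{-1}$. By Definition 2, $J^*J=I$ and $J^*(G_Q+\lambda I)J=T_2^TT_2$. Moreover $J$ maps onto $\mathcal H_M$, because its domain has dimension $\operatorname{rank}(S_MS_M^*)=\dim\mathcal H_M$. Hence $V=JT_2^{-1}$ has range $\mathcal H_M$ and satisfies $V^*(G_Q+\lambda I)V=I$.

The hypothesis now gives $\frac59I\preceq V^*AV\preceq\frac52I$. Fact 1 therefore applies with $\rho=\frac92$, for which the ratio is less than $0.36<e^{-1}$. To conclude, note that $\|\beta\|_{V^*AV}=\|V\beta\|_A$, that
$$V\beta_\infty=V(V^*AV)^{-1}V^*A\hat\theta=\Pi\hat\theta,$$
and that $\|\Pi\hat\theta\|_A\le\|\hat\theta\|_A$. ∎

### B.2 The Nyström approximation

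**Lemma 2.** *If $A\preceq\frac92(G_M+\lambda I)$, then $\|\theta_*-\Pi\theta_*\|_A\le\frac92\lambda\|\theta_*\|_{A^{-1}}$.*

*Proof.* Let $v=\lambda(G_M+\lambda I)^{-1}\theta_*$. The vector $\theta_*-v=G_Mv$ lies in $\mathcal H_M$, so $\|\theta_*-\Pi\theta_*\|_A\le\|v\|_A$. By the hypothesis and Cauchy–Schwarz,
$$\|v\|_A^2\le\tfrac92\langle v,(G_M+\lambda I)v\rangle=\tfrac92\lambda\langle v,\theta_*\rangle\le\tfrac92\lambda\|v\|_A\|\theta_*\|_{A^{-1}}.\qquad∎$$

*Proof of Proposition 1.* Write
$$\theta_t-\theta_*=(\theta_t-\Pi\hat\theta)+\Pi(\hat\theta-\theta_*)-(\theta_*-\Pi\theta_*),$$
and take $A$-norms. By Lemma 1, the first term is at most $2e^{-t}\|\theta_*\|_A+2\|\hat\theta-\theta_*\|_A$. The second is at most $\|\hat\theta-\theta_*\|_A$, and Lemma 2 bounds the third. Finally, (2.2) gives $\|\hat\theta-\theta_*\|_A\le\|\xi\|_{A^{-1}}+\lambda\|\theta_*\|_{A^{-1}}$. ∎

## Appendix C. Probabilistic estimates

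We first prove the sampling lemma, directly in $\mathcal H$. We then apply it to the data and to the two sub-samples.

### C.1 The sampling lemma

**Lemma 3.** *Let $D,D'$ be self-adjoint trace-class operators, let $\|u\|\le1$ and let $a\in\mathbb R$. Then*
$$\Phi(D+a\,u\otimes u)\le\Phi(D)+(e^a-1)\langle u,e^Du\rangle,\tag{C.1}$$
$$\Phi(D)+\operatorname{Tr}(e^DD')\le\Phi(D+D').\tag{C.2}$$

*Proof.* Let $D_x=D+x\,u\otimes u$ and $f(x)=\langle u,e^{D_x}u\rangle$. Differentiating the exponential series under the trace gives $\frac{d}{dx}\Phi(D_x)=f(x)$. Duhamel's formula for the derivative of the exponential gives
$$f'(x)=\int_0^1\langle u,e^{yD_x}u\rangle\,\langle u,e^{(1-y)D_x}u\rangle\,dy.$$
For $y\in[0,1]$, Hölder's inequality in an eigenbasis of $D_x$ gives $\langle u,e^{yD_x}u\rangle\le f(x)^y\|u\|^{2(1-y)}\le f(x)^y$. Therefore $f'\le f$, and $e^{-x}f(x)$ is non-increasing. Thus $f(x)\le e^xf(0)$ for $x\ge0$ and $f(x)\ge e^xf(0)$ for $x\le0$. Integrating from $0$ to $a$ yields (C.1) for either sign of $a$.

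For (C.2), let $(h_j)$ be an orthonormal eigenbasis of $D$, with eigenvalues $d_j$, and put $d_j'=\langle h_j,D'h_j\rangle$. By Jensen's inequality,
$$\langle h_j,e^{D+D'}h_j\rangle\ge e^{d_j+d_j'}\ge e^{d_j}+e^{d_j}d_j'.$$
Subtract $1$ and sum over $j$. ∎

**Lemma 4 (sampling).** *Let $v_1,\dots,v_m$ be i.i.d. bounded random vectors in $\mathcal H$. Put $\Sigma=\mathbb E[v_1\otimes v_1]$ and $\hat\Sigma=\frac1m\sum_jv_j\otimes v_j$. Suppose that $\|v_1\|^2_{\Sigma_\lambda^{-1}}\le L$ almost surely and that $m\ge\frac92L\eta$, with $L>0$ and $\eta\ge1$. Then $\hat\Sigma\approx_\lambda\Sigma$, except with probability at most $4\operatorname{Tr}(\Sigma\Sigma_\lambda^{-1})\,e^{-\eta}$.*

*Proof.* Set $P=\Sigma\Sigma_\lambda^{-1}$, $k=m/L$ and $u_j=L^{-1/2}\Sigma_\lambda^{-1/2}v_j$. Then $\|u_j\|\le1$ and $\mathbb E[u_j\otimes u_j]=P/L$. The relation $\hat\Sigma\approx_\lambda\Sigma$ says that the centered operator
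$$\Delta=\sum_ju_j\otimes u_j-kP=k\,\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}$$
has its spectrum in $[-0.6k,\,0.8k]$.

For fixed $D$, take the expectation in (C.1) and then apply (C.2). This gives
$$\mathbb E\,\Phi(D+a\,u_j\otimes u_j)\le\Phi\big(D+(e^a-1)P/L\big).$$
By independence, we may use this to replace the $m$ random terms of $a\Delta$ one at a time. Since $\mathbb E\operatorname{Tr}\Delta=0$, we obtain
$$\mathbb E\operatorname{Tr}\psi(a\Delta)=\mathbb E\,\Phi(a\Delta)\le\Phi\big(k\psi(a)P\big)\le e^{k\psi(a)}\operatorname{Tr}P.$$
The last step uses $0\preceq P\preceq I$ and the convexity bound $e^{cx}-1\le x(e^c-1)$ for $x\in[0,1]$.

An eigenvalue of $\Delta$ above $0.8k$ forces $\operatorname{Tr}\psi(\Delta/2)\ge\psi(0.4k)$. An eigenvalue below $-0.6k$ forces $\operatorname{Tr}\psi(-\Delta)\ge\psi(0.6k)$. We have $0.4k\ge1.8$, and $\psi(x)\ge e^x/2$ for $x\ge1.8$. Also $\psi(\frac12)<0.15$ and $\psi(-1)<0.37$. By Markov's inequality, the probability of failure is at most
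$$2\operatorname{Tr}P\,\big(e^{(0.15-0.4)k}+e^{(0.37-0.6)k}\big)\le4\operatorname{Tr}P\;e^{-2k/9}\le4\operatorname{Tr}P\;e^{-\eta}.\qquad∎$$

### C.2 Bounds involving $n$, $M$ and $Q$

**Proposition 2.** *Let $0<\lambda\le\|C\|$, $\ell=\log\frac{24\mathcal N}\delta$ and $\ell'=\log\frac{108\mathcal N}\delta$. Suppose that*
$$n\min(1,\mathcal N)\ge4.5\,\mathcal N_w\ell,\qquad n\ge80\log(6/\delta),\tag{C.3}$$
*and that the size $m\in\{M,Q\}$ of each sub-sample satisfies*
$$m\ge\begin{cases}4.5\,\mathcal N_w\,\ell&\text{(uniform, for $M$ only)},\\ 11.25\,\omega\mathcal N_\infty\,\ell'&\text{(weights)},\\ 20.25\,q^2\mathcal N\,\ell'&\text{(leverage scores)}.\end{cases}\tag{C.4}$$
*Then, with probability at least $1-5\delta/6$,*
$$\hat C\approx_\lambda C,\qquad A\preceq\tfrac92(G_M+\lambda I),\qquad G_Q\approx_\lambda\hat C.$$

*Proof.* By (2.3), $\mathcal N\ge\frac12$, so $\ell'\ge\ell\ge\log(12/\delta)>1$. We discard five events of probability at most $\delta/6$: three for the data and one for each sub-sample.

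*The data.* By (C.3), each of the following fails with probability at most $\delta/6$.

- $\hat C\approx_\lambda C$. This is Lemma 4 with $v_i=\sqrt{w_i}\,\phi_i$, $L=\mathcal N_w$ and $\eta=\ell$.
- $\bar w\le\omega$. This is the first bound of Fact 2 with $x=0.08$.
- $\frac1n\sum_iw_i\|\phi_i\|^2_{C_\lambda^{-1}}\le\frac95\mathcal N$. This is the second bound of Fact 2, since the terms lie in $[0,\mathcal N_w]$ and have mean $\mathcal N$.

When all three hold,
$$A^{-1}\preceq\tfrac52C_\lambda^{-1},\qquad\hat{\mathcal N}:=\operatorname{Tr}(\hat CA^{-1})=\sum_il_i\le\tfrac52\cdot\tfrac95\,\mathcal N=\tfrac92\mathcal N.\tag{C.5}$$

*Uniform sampling.* Without conditioning on the data, the $M$ selected observations are i.i.d. copies of $Z$. Lemma 4, applied as above, gives $G_M\approx_\lambda C$ except with probability $\delta/6$. Together with $\hat C\approx_\lambda C$, this yields $A\preceq\frac95C_\lambda\preceq\frac92(G_M+\lambda I)$.

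*Weights and leverage scores.* Condition on data satisfying the three properties, and on $p$. Let $v=\sqrt{w_i/(np_i)}\,\phi_i$, with $i$ drawn from $p$. An index with $p_i=0$ has $\phi_i=0$, so $\mathbb E[v\otimes v]=\hat C$. Moreover $\|v\|^2_{A^{-1}}=l_i/p_i$, and (C.5) bounds this ratio:
$$\frac{l_i}{p_i}=\bar w\|\phi_i\|^2_{A^{-1}}\le\tfrac52\,\omega\mathcal N_\infty\quad\text{(weights)},\qquad\frac{l_i}{p_i}\le q^2\hat{\mathcal N}\le\tfrac92\,q^2\mathcal N\quad\text{(leverage scores)}.$$
By (C.4), Lemma 4 applies with the corresponding bound as $L$ and with $\eta=\ell'$. It gives $G\approx_\lambda\hat C$ except with probability $4\hat{\mathcal N}e^{-\ell'}\le\delta/6$. For $G_Q$ this is the claim. For $G_M$ it implies $A\preceq\frac52(G_M+\lambda I)$. ∎

## Appendix D. Final bounds

We combine the two propositions into a finite-sample bound, and then bound the noise.

### D.1 A finite-sample bound

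**Theorem 3.** *Under the conditions of Proposition 2, with probability at least $1-5\delta/6$, for all $t\ge0$,*
$$\mathcal R(\theta_t)^{1/2}\le6\|\xi\|_{C_\lambda^{-1}}+14\lambda\|\theta_*\|_{C_\lambda^{-1}}+3e^{-t}\|\theta_*\|_{C_\lambda}.\tag{D.1}$$

*Proof.* On the event of Proposition 2, Proposition 1 applies. On the same event, $\hat C\approx_\lambda C$ and (2.1) give
$$\mathcal R(\theta_t)\le\tfrac54\|\theta_t-\theta_*\|_A^2,\qquad\|\cdot\|^2_{A^{-1}}\le\tfrac52\|\cdot\|^2_{C_\lambda^{-1}},\qquad\|\cdot\|_A^2\le\tfrac95\|\cdot\|^2_{C_\lambda}.$$
The result follows from $\sqrt{\frac54\cdot\frac52}<1.8$ and $\sqrt{\frac54\cdot\frac95}=\frac32$. ∎

This statement plays the role of the intermediate bound [9, Theorem 3], with different numerical constants. It assumes only that $b$ is integrable, so it can be combined with any tail bound on $\xi$.

### D.2 Proof of Theorems 1 and 2

For Theorem 1, take $s=0$, $\gamma=1$ and $h=\theta_*$. In both theorems we then have
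$$\lambda\le1,\qquad n^{-1}=\lambda^{1+2s+\gamma},\qquad e^{-t}\le\lambda^{1/2+s}.\tag{D.2}$$
We first check the conditions of Proposition 2, and then bound the three terms of (D.1).

*Conditions in Theorem 1.* Since $n\ge n_0$, we have $\sqrt n\ge16$ and $\lambda\le\|C\|/9$, hence $\mathcal N\ge0.9$. By (2.3), the logarithms in the bounds on $M$ and $Q$ are at least $\ell$ and $\ell'$ respectively. The $M$ points are drawn without replacement, so
$$n\ge M\ge5\mathcal N_w\ell+80\ell,\qquad Q\ge17\,\omega\mathcal N_\infty\ell'.$$
This gives (C.3) and (C.4).

*Conditions in Theorem 2.* Choose $n_0$ such that, for all $n\ge n_0$,
$$\lambda\le\|C\|,\qquad n\ge80\log\frac6\delta,\qquad n\lambda\ge9\|w\|_\infty\kappa^2\log\frac{24\operatorname{Tr}C}{\lambda\delta}.$$
This is possible because $n\lambda$ is a positive power of $n$. Then (2.3) gives (C.3). It also gives $d-\log\frac{22}4\ge\ell$ and $\tilde d\ge d\ge\ell'$, so each of the five stated sizes satisfies (C.4).

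*Bias and solver error.* For $x\ge0$ and $0\le s\le\frac12$, we have $x^s(x+\lambda)^{-1/2}\le\lambda^{s-1/2}$. With (D.2), this yields
$$\lambda\|\theta_*\|_{C_\lambda^{-1}}\le\|h\|\,\lambda^{1/2+s},\qquad e^{-t}\|\theta_*\|_{C_\lambda}\le(\|C\|+1)^{1/2}\|\theta_*\|\,\lambda^{1/2+s}.$$

*Noise.* Below, $c$ denotes constants independent of $n,M,Q,t,\delta$. Let
$$\varepsilon=b-w\langle\theta_*,\phi\rangle=w\,(r-\langle\theta_*,\phi\rangle),\qquad\zeta=\varepsilon\,C_\lambda^{-1/2}\phi.$$
The vector $C_\lambda^{-1/2}\xi$ is the average of $n$ independent copies of $\zeta$, which is centered by (2.1). If $b$ or $r$ is bounded, so is $\varepsilon$, and $\|\zeta\|\le c\lambda^{-1/2}$.

We also have $\mathbb E\|\zeta\|^2\le c\lambda^{-\gamma}$. In Theorem 1, this follows from the bound on $\|\zeta\|$. In Theorem 2, $r$ is bounded, so $\varepsilon^2\le cw$ and $\mathbb E\|\zeta\|^2\le c\,\mathcal N$, and the size condition applies. By Fact 3 and (D.2), with probability at least $1-\delta/6$,
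$$\|\xi\|_{C_\lambda^{-1}}\le c\Big(\frac{\lambda^{-1/2}}n+\frac{\lambda^{-\gamma/2}}{\sqrt n}\Big)\log\frac{12}\delta\le2c\,\lambda^{1/2+s}\log\frac{12}\delta.$$

Insert the three bounds in (D.1), and use $1\le\log\frac{12}\delta\le2\log\frac6\delta$. With probability at least $1-\delta$, for all $t$ in the stated range,
$$\mathcal R(\theta_t)\le c_0\log^2(6/\delta)\,\lambda^{1+2s}.$$
This is the conclusion of both theorems. ∎

**Remark (bounded $b$ in Theorem 2).** The statement of [9, Theorem 2] assumes $r$ bounded, but adds a parenthesis which could be read as allowing bounded $b$ instead. In that case $\mathbb E\|\zeta\|^2\le c\,\mathcal N_\infty$, so our proof applies if the size condition is placed on $\mathcal N_\infty$. This is also what [9, Theorem 3] gives.

With the size condition on $\mathcal N$ alone, that reading is false. Let $\mathbb P(X=j)\propto j^{-2}$ for $j\ge1$, let the $\phi(j)$ be orthonormal, let $w=X^{-2}$, and let $b=Y$ be an independent uniform sign. Then $\theta_*=0$, and we may take $s=\frac12$ and $\gamma=\frac14$. Thus $\lambda=n^{-4/9}$, and the claimed rate would be $n^{-8/9}$.

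Take uniform sampling with $M=n$, and $t\ge n$, so that $\theta_t=\hat\theta$. For $j=\lceil n^{1/9}\rceil$, the number of observations with $x_i=j$ is of order $n^{7/9}$ with probability tending to one. By the central limit theorem, for large $n$ and with probability greater than $\frac12$,
$$|\langle\hat\theta,\phi(j)\rangle|\ge c\,\frac{n^{7/18}}{n\lambda}=c\,n^{-1/6}.$$
The corresponding eigenvalue of $C$ is of order $n^{-4/9}$. This coordinate alone therefore contributes at least $c\,n^{-7/9}$ to the excess risk.
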